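# A Short Proof of the Optimal Policy for Implementing the "Wisdom of the Crowd"

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kremer, Mansour, and Perry characterized the welfare-maximizing disclosure policy for finitely many agents who know their place in line and choose between two actions with fixed but unknown rewards. We give a short, self-contained proof for independent rewards with atomless priors and finite means. The proof adds up the agents' incentive constraints and applies one rearrangement inequality. The resulting bound limits both the speed of exploration and the welfare of every mechanism, and a threshold policy attains it. We also correct, in one case, the formula for the final threshold given in the 2013 version of their paper.

## 1 Introduction

A website that recommends hotels or driving routes learns about an option only when someone tries it. The trial benefits later users, but the current user has no reason to take this into account. A site that cannot pay its users must therefore persuade them to experiment, by mixing requests to explore with advice that is worth following.

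Kremer, Mansour, and Perry (2014), henceforth KMP, solved this problem for two actions with independent, deterministic rewards and agents who know their place in line. Their main result (Theorem 7) is that the optimal policy is given by an explicit sequence of thresholds. The first agent takes the action with the higher prior mean. The interval into which his reward falls determines who, if anyone, tries the other action. Exploration proceeds as fast as incentives allow, until too few agents remain for it to pay.

KMP reach this result through six lemmas. They pass to recommendation policies and then to partition policies, discard half of the incentive constraints, show that the remaining ones bind, and treat the second agent separately. Finally, they exchange sets of realizations between two agents and trace the effect on the incentives and payoffs of both, and of everyone in between. Each modification must preserve every agent's incentive constraint, and this accounts for most of the work.

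We avoid that work by using a weaker condition: for every $n$, the first $n$ agents *together* do at least as well as they would by always taking the first action. This condition involves only events of the form "someone has explored by time $t$," and it can only become easier to satisfy when each such event is replaced by an equally likely lower tail of the first reward. We obtain a single inequality, (4) below. Applied to each $n$ in turn, it shows that no mechanism explores faster than the KMP thresholds. Applied to the whole population, it bounds welfare. Incentive compatibility has to be verified for just one policy, the one that attains the bound.

Section 2 sets out the model and Section 3 gives the proof. It covers arbitrary messages and randomization, does not presuppose that an optimal policy exists, and shows that the optimal outcome is almost surely unique once the first agent's action is fixed. Section 4 treats discounting.

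One correction to the statement is needed. The formula in KMP's Theorem 7 can cut off exploration that is both feasible and profitable.[^1] We obtain their formula when the final cutoff is at least the preceding threshold, and the correct formula otherwise. The appendix shows that the second case occurs.

[^1]: All references to KMP's statements and numbering are to the version dated 25 May 2013. We have not checked the formula against the journal text.

### 1.1 Related Literature

The model, the thresholds, and the insight that low realizations should be explored first are due to KMP. Our Lemmas 1 and 2 restate, with proofs, their decomposition (1) and their Lemma 3. KMP also sum the equations defining their thresholds, in order to bound the duration of exploration (their Theorem 8). Lemma 3 below is the classical "bathtub principle" (Lieb and Loss 2001, Theorem 1.14), which also underlies the Neyman–Pearson lemma. Our contribution is to sum the constraints of an *arbitrary* mechanism before rearranging, which makes the exchange argument unnecessary. We know of no earlier proof along these lines.

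With two agents, the problem is one of Bayesian persuasion (Kamenica and Gentzkow 2011). The survey by Slivkins (2023) develops this connection and solves a two-agent case exactly. Cohen and Mansour (2019) find optimal policies for many actions when all but one have two-point priors. Che and Hörner (2018) and Lyu (2024) study optimal recommendations for a product of binary quality, the latter by Lagrangian duality. Mansour, Slivkins, and Syrgkanis (2020) obtain regret bounds for stochastic rewards, and Chakarov, Cohen, and Srebro (2026) allow agents to hold outside information. We use none of these results.

## 2 Model

There are two actions, $a_1$ and $a_2$. Their rewards $R_1$ and $R_2$ are drawn once, independently, from commonly known atomless distributions with finite means $\mu_1\ge\mu_2$. In place of KMP's assumption of full support, we assume only that $\Pr(R_1<\mu_2)>0$.

Agents $1,\dots,T$ arrive in order, where $2\le T<\infty$. The planner observes all past actions and rewards, and commits to a policy that sends each agent a message based on this history. Agent $t$ knows the policy and his index, sees only his message, and chooses an action $a^t$ to maximize his expected reward. The planner and the agents may randomize, using coins that are independent of the rewards.

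A *mechanism* is a policy together with best responses of the agents. Agent 1 takes $a_1$. This is forced when $\mu_1>\mu_2$, and we follow KMP in adopting it as a convention when $\mu_1=\mu_2$. A policy whose messages are recommended actions is *incentive compatible* (IC) if obeying is a best response for each agent when the others obey. Agents obey such a policy.

Let $u_t$ denote the expected reward of agent $t$ minus $\mu_1$. The planner maximizes the expected average reward, or equivalently
$$W=u_1+\dots+u_T .$$
We write $E[Z;A]$ for $E[Z\mathbf 1_A]$ and $z^+$ for $\max\{z,0\}$.

## 3 The Optimal Mechanism

After an example, we express each agent's payoff in terms of the time of exploration (Lemma 1) and reduce incentive compatibility to the condition $u_t\ge0$ (Lemma 2). We then compare an arbitrary mechanism with a threshold rule that explores at the same speed (Lemmas 3 and 4). The theorem follows by maximizing separately for each realization of $R_1$.

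### 3.1 Example

As in KMP, let $R_1$ be uniform on $[-1,5]$ and $R_2$ uniform on $[-5,5]$. Agent 2 takes $a_2$ only on an event where $R_1$ averages at most $\mu_2=0$. Among events of a given probability, a lower tail has the smallest average. So he explores with probability at most $\Pr(R_1\le1)$.

Now consider agents 2 and 3 together, and write the probability that one of them explores as $\Pr(R_1\le x)$, with $x\in[-1,5]$. However they divide the task, its total cost is at least $E[R_1;R_1\le x]=(x^2-1)/12$. Their only compensation is what agent 3 gains from agent 2's discovery, which is at most $E[(R_2-R_1)^+;R_1\le1]=19/45$. Hence $x\le\sqrt{91/15}\approx2.46$ in every mechanism. The general proof repeats this step.

### 3.2 Preliminaries

Given $R_1=r$, define the cost of trying $a_2$ and the gain to each later agent by
$$c(r)=r-\mu_2,\qquad g(r)=E[(R_2-r)^+].$$
The function $c$ is strictly increasing, while $g$ is continuous, nonnegative, and nonincreasing. Let $N\ge2$ be the first agent to take $a_2$, with $N=\infty$ if no one does. We say that agent $N$ *explores*.

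**Lemma 1** *For any policy and any strategies in which agent 1 takes $a_1$,*
$$u_t\le E[g(R_1);N<t]-E[c(R_1);N=t].\tag{1}$$
*Equality holds if and only if agent $t$ almost surely takes the better action on $\{N<t\}$.*

**Proof:** Agent $t$'s reward minus $R_1$ is zero if $N>t$ and is $R_2-R_1$ if $N=t$. If $N<t$ it is at most $(R_2-R_1)^+$, with equality exactly when he takes the better action. No one observes $R_2$ before $a_2$ is taken, so $N$ is a function of $R_1$ and the coins. Thus $R_2$ is independent of $(R_1,N)$, and taking expectations gives (1). □

### 3.3 Incentive Constraints

**Lemma 2** *In every mechanism, $u_t\ge0$ for all $t$. Conversely, a recommendation policy is IC if obedience gives $u_t\ge0$ for all $t$.*

**Proof:** An agent can secure $\mu_1$ by ignoring his message and taking $a_1$. For the converse, the advantages of obeying the two recommendations are
$$E[R_2-R_1;a^t=a_2]=u_t,\qquad E[R_1-R_2;a^t=a_1]=\mu_1-\mu_2+u_t,$$
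and both are nonnegative. □

For $x\in[-\infty,\infty]$, let
$$C(x)=E[c(R_1);R_1\le x],\qquad G(x)=E[g(R_1);R_1\le x].$$
These functions are finite and continuous, and vanish at $-\infty$. The function $G$ is nonnegative and nondecreasing, and $C$ is nondecreasing on $[\mu_2,\infty]$.

KMP's thresholds for an unlimited horizon, which they denote by $i^{t,\infty}$, are
$$i_1=-\infty,\qquad i_t=\max\{x\in[-\infty,\infty]:\ C(x)\le C(i_{t-1})+G(i_{t-1})\}.\tag{2}$$
The set in (2) is closed and contains $i_{t-1}$, so the sequence is well defined and nondecreasing. Since $C(\mu_2)<0$, we have $i_2>\mu_2$. If $i_n<\infty$, continuity gives $C(i_t)=C(i_{t-1})+G(i_{t-1})$ for $2\le t\le n$. Hence
$$C(i_n)=C(i_{n-1})+G(i_{n-1})=\sum_{t<n}G(i_t)\qquad\text{if } n\ge 2 \text{ and } i_n<\infty.\tag{3}$$

### 3.4 Comparison with a Threshold Policy

**Lemma 3** *Let $f$ be nonincreasing with $f(R_1)$ integrable, and let $A$ be an event with the same probability as $B=\{R_1\le x\}$. Then $E[f(R_1);A]\le E[f(R_1);B]$. The inequality is strict if $\Pr(A\setminus B)>0$ and $f(r)<f(x)$ for all $r>x$.*

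**Proof:** The events $A\setminus B$ and $B\setminus A$ have the same probability $p$. If $p=0$, there is nothing to prove. Otherwise $x$ is finite and
$$E[f(R_1);A\setminus B]\le p f(x)\le E[f(R_1);B\setminus A].$$
Under the additional hypothesis, the first inequality is strict. □

Given a mechanism, let $x_t$ be the smallest point of $[-\infty,\infty]$ with
$$\Pr(R_1\le x_t)=\Pr(N\le t).$$
It exists because $R_1$ is atomless, and $-\infty=x_1\le x_2\le\dots\le x_T$. The threshold rule with cutoffs $x_t$ explores at the same speed as the mechanism. We do not need this rule to be IC.

**Lemma 4** *In every mechanism and for every $n\le T$,*
$$0\ \le\ \sum_{t\le n}u_t\ \le\ \sum_{t<n}G(x_t)-C(x_n).\tag{4}$$
*Consequently, $x_n\le i_n$.*

**Proof:** By Lemma 2 and the sum of (1) over $t\le n$,
$$0\le\sum_{t\le n}u_t\le\sum_{t<n}E[g(R_1);N\le t]-E[c(R_1);N\le n].$$
Applying Lemma 3 to each term, with $f=g$ or $f=-c$, gives (4).

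We prove $x_n\le i_n$ by induction, starting from $x_1=i_1$. We may assume that $i_n<\infty$. Then (4), the induction hypothesis, and (3) give
$$C(x_n)\le\sum_{t<n}G(x_t)\le\sum_{t<n}G(i_t)=C(i_{n-1})+G(i_{n-1}).$$
By (2), $x_n\le i_n$. □

### 3.5 The Optimal Threshold Policy

If $R_1=r$, agent $t$ explores, and all later agents take the better action, the total expected gain is
$$v_t(r)=(T-t)g(r)-c(r),\qquad 2\le t\le T.$$
This is nonincreasing in $t$. As a function of $r$, it is continuous and strictly decreasing, is nonnegative at $\mu_2$, and tends to $-\infty$. It therefore has a unique zero $\theta_t$, and
$$\theta_2\ge\theta_3\ge\dots\ge\theta_T=\mu_2 .$$
We set $v_\infty=0$, the gain from never exploring.

**Definition 1** *The policy $M^{opt}$ asks agent $t\ge2$ to explore when $R_1$ lies in the possibly empty interval*
$$I_t=\big(i_{t-1},\ \min\{i_t,\theta_t\}\big].$$
*It recommends $a_1$ to all earlier agents and the better action to all later ones. If $R_1$ lies in none of these disjoint intervals, it recommends $a_1$ to everyone.*

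**Theorem 5** *In the model of Section 2, $M^{opt}$ is IC and maximizes welfare over all mechanisms. Every optimal mechanism almost surely induces the same actions as $M^{opt}$.*

**Proof:** *Incentive compatibility.* When agents obey $M^{opt}$, (1) holds with equality. So $u_1=0$, and $u_t\ge0$ if $I_t$ is empty. If $I_t$ is nonempty, then $i_s\le i_{t-1}<\theta_t\le\theta_s$ for $2\le s<t$, and hence $\{N<t\}=\{R_1\le i_{t-1}\}$. Therefore
$$u_t=G(i_{t-1})+C(i_{t-1})-C(\min\{i_t,\theta_t\})\ge0,$$
by (2) and the monotonicity of $C$ on $[\mu_2,\infty]$. By Lemma 2, $M^{opt}$ is IC.

*Optimality.* Take any mechanism and define
$$K=\min\{t\le T:R_1\le i_t\},\qquad L=\min\{t\le T:R_1\le x_t\},$$
where $\min\emptyset=\infty$. Lemma 4 gives $L\ge K$. When $L$ is finite, exactly $T-L$ indices $t<T$ satisfy $R_1\le x_t$. So (4) with $n=T$ yields
$$W\le\sum_{t<T}G(x_t)-C(x_T)=E[v_L(R_1)]\le E[v_K(R_1)^+].\tag{5}$$
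The last inequality holds pointwise, since $v_L\le v_K$ if $L$ is finite and $v_L=0$ otherwise.

Under $M^{opt}$, agent $K$ explores if $K$ is finite and $v_K(R_1)\ge0$, and otherwise no one does. Summing the equalities (1), its welfare is $E[v_K(R_1)^+]$. Thus $M^{opt}$ is optimal.

*Uniqueness.* First, $g(\theta_2)>0$. Otherwise $v_2(\theta_2)=0$ would give $\theta_2=\mu_2$ and $g(\mu_2)=0$, making $R_2$ constant.

An optimal mechanism attains equality throughout (5), so $v_L(R_1)=v_K(R_1)^+$ almost surely. Outside the null event $R_1\in\{\theta_2,\dots,\theta_T\}$, there are two cases.

- If $K=\infty$ or $v_K(R_1)<0$, this equality and $L\ge K$ force $L=\infty$.
- If $v_K(R_1)>0$, then $R_1<\theta_2$ and $g(R_1)>0$. Any delay strictly lowers the gain, so $L=K$.

Thus $L$ is almost surely the exploration time of $M^{opt}$. That policy explores only when $R_1\le\theta_2$, so the minimality of $x_t$ gives $x_t\le\theta_2$.

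For finite $x\le\theta_2$ we have $\Pr(R_2>x)>0$, and so $g(r)<g(x)$ for all $r>x$. The function $-c$ is strictly decreasing everywhere. Equality in the applications of Lemma 3 behind (5) therefore forces $\{N\le t\}=\{R_1\le x_t\}$ almost surely, for every $t\le T$. That is, $N=L$ almost surely. Finally, equality in (1) forces all later agents to take the better action, which is almost surely unique. □

To put the result in KMP's form, let $\tau\ge2$ be the first index with $i_\tau>\theta_\tau$. It exists because $i_T>\mu_2=\theta_T$. Then $I_t=(i_{t-1},i_t]$ for $t<\tau$, and $I_\tau=(i_{\tau-1},\theta_\tau]$. For $t>\tau$, the interval $I_t$ is empty because $\theta_t\le\theta_\tau<i_{t-1}$. Hence $I_t=(i^{t-1,T},i^{t,T}]$, where
$$i^{t,T}=\min\big\{i_t,\ \max\{i_{\tau-1},\theta_\tau\}\big\}.\tag{6}$$

When $\theta_\tau\ge i_{\tau-1}$, this is KMP's formula $i^{t,T}=\min\{i_t,\theta_\tau\}$. When $\theta_\tau<i_{\tau-1}$, their formula omits the realizations in $(\theta_\tau,i_{\tau-1}]$. These are not worth exploring at time $\tau$, but they can be explored earlier, when it still pays.

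The bounded duration of exploration (compare KMP's Theorem 8) follows from (3) by their argument.

**Corollary 6** *Let $\alpha=G(i_2)$. Then $\alpha>0$, and for every $T$, only agents $t\le3+(\mu_1-\mu_2)/\alpha$ can explore under $M^{opt}$.*

**Proof:** We have $\alpha\ge g(\mu_2)\Pr(R_1\le\mu_2)>0$. If $t\ge3$ and $I_t$ is nonempty, then $i_{t-1}<\infty$. By (3), $(t-3)\alpha\le C(i_{t-1})\le C(\infty)=\mu_1-\mu_2$. □

## 4 Concluding Remarks: Discounting

KMP remark that a similar result holds for the objective $\sum_{t\le T}\gamma^tu_t$ with $0<\gamma<1$. This also follows from (4), which bounds every partial sum of the $u_t$. Multiply (4) by $\gamma^n-\gamma^{n+1}$ for $n<T$ and by $\gamma^T$ for $n=T$, and add. The objective is then at most $E[\tilde v_L(R_1)]$, where
$$\tilde v_t(r)=\gamma^t\Big[g(r)\sum_{s=1}^{T-t}\gamma^s-c(r)\Big],\qquad\tilde v_\infty=0 .$$
Both $\tilde v_t(r)^+$ and the zero $\tilde\theta_t\ge\mu_2$ of $\tilde v_t$ are nonincreasing in $t$. The objective is therefore at most $E[\tilde v_K(R_1)^+]$. The policy of Definition 1, with $\tilde\theta_t$ in place of $\theta_t$, attains this bound and is IC by the same argument as before.

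## A Appendix

**Calculations for the example:** In Section 3.1, for $r,x\in[-1,5]$,
$$c(r)=r,\qquad g(r)=\frac{(5-r)^2}{20},\qquad C(x)=\frac{x^2-1}{12},\qquad G(x)=\frac{216-(5-x)^3}{360}.$$
Thus $i_2=1$, $G(i_2)=19/45$, and $i_3=\sqrt{91/15}$. (KMP report $3.23$ for $i_3$. Their calculation omits the factor $\Pr(R_2>R_1\mid R_1\le1)=1/2$.)

**The maximum in (6) is needed:** Take $T=4$ in the same example. Then
$$\theta_2=10-5\sqrt3\approx1.34,\qquad\theta_3=15-10\sqrt2\approx0.86 .$$
So $\tau=3$ and $\theta_\tau<i_2=1$. The formula $\min\{i_t,\theta_\tau\}$ has agent 2 explore when $R_1\le\theta_3$, and no one else explore. Letting him explore whenever $R_1\le1$ is IC and raises $W$ by $\frac16\int_{\theta_3}^1v_2(r)\,dr$. This is positive because $1<\theta_2$.

The same case arises with full support on the real line. Let $T=3$, let $R_1$ be normal with mean 1 and variance 1, and let $R_2$ be normal with mean 0 and variance $\sigma^2$. The threshold $i_2\in(0,\infty)$ does not depend on $\sigma$, whereas $g(i_2)\to\infty$ as $\sigma\to\infty$. For large $\sigma$ we therefore have $\theta_3=0<i_2<\theta_2$. Again $\tau=3$, and dropping the maximum in (6) loses $E[v_2(R_1);0<R_1\le i_2]>0$.
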